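\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\let\phi\varphi
\newcommand{\nec}[1]{[\,#1\,]}
\newcommand{\Prop}[1]{[\![#1]\!]}
\newcommand{\acc}[3]{#1 \mathrel{#2} #3}
\newcommand{\lif}{\mathbin{\supset}}
\newcommand{\VC}{\textbf{VC}}
\newcommand{\PSS}{\textbf{SS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alt}{\quad\big|\quad}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\tp}{tp}

\title{Counting Antecedents in Tableaux for Lewis's \VC{} and
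  Conditional Logics of Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The conditional tableaux of Priest and Zach have one accessibility
  relation for each antecedent. We ask how many antecedents a proof
  must contain. Consider the conditional logic of a class of finite
  similarity orders closed under taking suborders, duplicating points,
  and adding a least point. If the orders are ranked, the logic is
  Lewis's \VC, and $O(n^3)$ antecedents suffice for assumptions of
  length~$n$. For every other such class, every finite system of sound
  schematic rules in Priest's language requires $2^{n^{\Omega(1)}}$
  antecedents in the worst case, even with cut. For the class of all
  finite partial orders the optimal bound is $2^{\Theta(n)}$.
\end{abstract}

\section{Introduction}

In the tableaux which \citet{Priest2008} devised for the conditional
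logic of \citet{Chellas1975}, each formula~$\phi$ has its own
accessibility relation~$R_\phi$. \citet{Zach2018} extended these
tableaux to the logic \VC{} of \citet{Lewis1973} by turning the
conditions which \citet{Segerberg1989} imposed on the relations into
rules, and suggested that other conditional logics can be treated in
the same way. Zach's tableaux are not analytic: they may reason about
$R_\phi$ although $\phi$ occurs nowhere in the assumptions. We ask how
many relations are needed. Call $\phi$ an \emph{antecedent} of a
tableau if the tableau mentions $R_\phi$, either directly or through a
conditional. An analytic tableau for assumptions of length~$n$ has at
most $n$ antecedents. If we also allow subformulas to be substituted
into finitely many fixed patterns, there are still only polynomially
many.

The answer turns on Lewis's assumption that worlds are \emph{ranked}
by similarity. \citet{Pollock1976} assumed only a partial order, and
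Kratzer's premise semantics amounts to the same
\citep{Lewis1981}. Semiorders, interval orders and many other classes
lie in between. We consider all classes of finite partial orders which
are closed under taking suborders, duplicating points, and adding a
least point. The ranked orders form the smallest such class, and we
show that it is the only one for which polynomially many antecedents
suffice (Theorem~\ref{main}). Zach's calculus needs only $O(n^3)$. For
each of the other classes there are unsatisfiable sets, without nested
conditionals, which require $2^{n^{\Omega(1)}}$. This holds for every
finite system of schematic rules in Priest's language, provided each
rule is sound for the class. Cut may be used freely. For the class of
all finite partial orders we obtain matching bounds of the form
$2^{\Theta(n)}$. The lower bound also applies to Zach's own calculus
once his rule R6 is removed.

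The gap does not reflect the complexity of deciding validity, which is
PSPACE-complete for ranked and for partial orders alike
\citep{Friedman1994}. There are also terminating calculi for the logic
of partial orders of \citet{Burgess1981} and its extensions, but they
enlarge the language by preference relations \citep{Giordano2009} or
neighborhoods \citep{Girlando2021}. \citet{Schroeder2010} give
unlabelled tableaux whose rules treat unboundedly many conditionals at
once. \citet{Olivetti2007} use formula-indexed relations for weak
conditional logics, and raise the question of doing so for stronger
ones. Our results limit what can be achieved in that language.

Bounded relaxations of the subformula property have been studied for
other logics by \citet{Ciabattoni2021}. The closest precedent for our
method is \citet{Hrubes2007}, who used monotone circuits for the
clique problem to bound the length of modal Hilbert proofs from below.
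We borrow that idea in Section~\ref{sec-all}. His bound already holds
for \textbf{K}, whose tableaux use a single relation, so it concerns a
different quantity. Other debts are noted where they arise.

\section{Syntax and Semantics}

Formulas are built from variables and $\bot$ by $\lnot$, $\land$,
$\lor$, $\lif$ and the conditional $\nec\phi\psi$. We write $\top$ for
$\lnot\bot$. The \emph{length} of a finite set of formulas is the
number of symbols in it, each variable counting as one symbol.

\begin{defn}
  A \emph{Priest model} consists of a nonempty set $U$ of worlds, a
  valuation of the variables at each world, and a relation $R_\phi$ on
  $U$ for each formula~$\phi$. We write $R_\phi[x]$ for the set of
  $R_\phi$-successors of~$x$, and $\Prop\phi$ for the set of worlds at
  which $\phi$ is true. The Boolean connectives are classical, and
  $\nec\phi\psi$ is true at $x$ iff $R_\phi[x] \subseteq \Prop\psi$.
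\end{defn}

By an \emph{order} we mean a finite nonempty strict partial order.
Suborders are always induced, and $\min S$ is the set of minimal
elements of~$S$. An order is \emph{ranked} if there is an
integer-valued function $\rho$ such that $y<z$ iff
$\rho(y)<\rho(z)$. Equivalently, it has no suborder $\two+\one$,
consisting of a two-element chain and a point incomparable with both
its elements. We write $t\cdot\two$ for the disjoint union of $t$
two-element chains. To \emph{duplicate} a point is to add a new point,
incomparable with it, which has the same predecessors and successors.

\begin{defn}
  A nonempty class of orders is \emph{admissible} if it is closed
  under isomorphism, taking suborders, duplicating a point, and adding
  a new least point.
\end{defn}

We get an admissible class whenever we forbid a set of suborders none
of which has a least point or a pair of duplicates. Examples are the
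ranked orders, the semiorders, the interval orders, the
series-parallel orders, and all orders. Every admissible class
contains the ranked orders, since these can be built from the top
level down.

\begin{defn}
  Let $\cK$ be admissible. A \emph{$\cK$-model} is a finite Priest
  model in which each world $x$ is assigned an order $(U_x,<_x) \in
  \cK$, with $U_x \subseteq U$ and with least point~$x$, such that
  \[
  R_\phi[x] = \min\nolimits_{<_x}(\Prop\phi \cap U_x).
  \]
  A set of formulas is \emph{$\cK$-satisfiable} if its members are all
  true at some world of some $\cK$-model. If $\cK$ is the class of all
  orders we speak of \emph{order models}, and call the logic \PSS,
  after Pollock.
\end{defn}

In a \emph{Segerberg model}, the relations are indexed by the members
of an algebra of propositions containing every $\Prop\phi$, and
$R_\phi$ is $R_{\Prop\phi}$. The conditions for \VC{} are:
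\begin{align*}
  & R_S[x] \subseteq S, \tag{S1}\\
  & R_S[x] \cap T \neq \emptyset \Rightarrow R_T[x] \neq \emptyset,
  \tag{S2}\\
  & R_U[x] = \{x\}, \tag{S3, S4}\\
  & R_S[x] \cap T \subseteq R_{S\cap T}[x], \tag{S5}\\
  & R_S[x] \cap T \neq \emptyset \Rightarrow
  R_{S\cap T}[x] \subseteq R_S[x] \cap T. \tag{S6}
\end{align*}
An order model, with all sets of worlds as propositions, satisfies
S1--5. It satisfies S6 if its orders are ranked.

\begin{prop}\label{closest}
  Suppose a Segerberg model satisfies S1, S2 and S5, and
  $R_{\phi_1}[x] \neq \emptyset$. Let $S = \Prop{\phi_1 \lor \dots
    \lor \phi_m}$. Then there is a $y \in S$ such that $y \in
  R_\alpha[x]$ whenever $y \in \Prop\alpha \subseteq S$.
\end{prop}

\begin{proof}
  By S1, $R_{\phi_1}[x]$ meets $S$. By S2 there is a $y \in R_S[x]$.
  It lies in $S$ by S1 and has the stated property by S5.
\end{proof}

\section{Tableaux for \VC{} and \PSS}

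Priest's language has two kinds of \emph{prefixed formulas}, $i:\phi$
and $\acc i\phi j$, where $i$ and $j$ are indices. An assignment $\pi$
of worlds to indices satisfies the first if $\pi(i) \in \Prop\phi$,
and the second if $\pi(j) \in R_\phi[\pi(i)]$.

\begin{defn}
  A \emph{rule} has a finite set of prefixed formulas as premises, and
  one or more \emph{conclusions}, finite in number, each a finite set
  of prefixed formulas. Some indices which do not occur in the
  premises may be marked as new. A \emph{calculus} is a finite set of
  rules.

  An instance of a rule is obtained by substituting formulas for
  variables and indices for indices. New indices must be replaced by
  distinct indices which are neither on the branch nor used for the
  other indices of the rule. If the premises of the instance are on a
  branch, we may split the branch, adding one conclusion to each part.
  A \emph{tableau for} a finite set $\Delta$ results from the branch
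  consisting of all $1:\theta$, $\theta\in\Delta$, by finitely many
  such steps. It is \emph{closed} if each branch contains some
  $i:\bot$ or some pair $i:\phi$, $i:\lnot\phi$.
\end{defn}

\begin{defn}
  A rule is \emph{valid} in a model if every assignment satisfying its
  premises can be changed on the new indices so as to satisfy one of
  its conclusions. A calculus is \emph{sound for $\cK$} if each of its
  rules is valid in every $\cK$-model.
\end{defn}

This is the property which Priest and Zach verify in their soundness
proofs. It implies that no $\cK$-satisfiable set has a closed tableau.

\begin{defn}
  A formula $\phi$ is an \emph{antecedent} of a tableau, a rule, or a
  set of formulas, if some $\acc i\phi j$ occurs in it, or some
  $\nec\phi\psi$ occurs in it, possibly as a subformula.
\end{defn}

\begin{table}
  \[
  \begin{array}{c@{\qquad}c}
    \hline\\[-1ex]
    \dfrac{i:\nec\phi\psi,\quad \acc i\phi j}{j:\psi}\ \Box &
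    \dfrac{i:\lnot\nec\phi\psi}{\acc i\phi j,\quad j:\lnot\psi}\ \lnot\Box
    \\[4ex]
    \multicolumn{2}{c}{
      \dfrac{\acc i\phi j}
      {k:\lnot\phi,\ k:\psi \alt k:\phi,\ k:\lnot\psi \alt \acc i\psi j}
      \ \text{ea}}
    \\[4ex]
    \dfrac{}{i:\phi \alt i:\lnot\phi}\ \text{cut} &
    \dfrac{\acc i\phi j}{j:\phi}\ \text{R1}
    \\[4ex]
    \dfrac{\acc i\phi j,\quad j:\psi}{\acc i\psi k}\ \text{R2} &
    \dfrac{i:\phi,\quad j:\lnot\phi,\quad \acc i\top j}{j:\phi}\ \text{R3}
    \\[4ex]
    \dfrac{}{\acc i\top i}\ \text{R4} &
    \dfrac{\acc i\phi j,\quad j:\psi}{\acc i{(\phi\land\psi)}j}\ \text{R5}
    \\[4ex]
    \dfrac{\acc i\phi j,\quad j:\psi,\quad \acc i{(\phi\land\psi)}k}
    {k:\psi,\quad \acc i\phi k}\ \text{R6} &
    \dfrac{\acc i{(\phi\land\psi)}k}
    {\acc i\phi j,\ j:\lnot\psi \alt \acc i\phi k}\ \text{cm}
    \\[4ex]
    \multicolumn{2}{c}{\text{New indices: $j$ in $\lnot\Box$ and cm;
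        $k$ in ea and R2.}}\\ \hline
  \end{array}
  \]
  \caption{Zach's rules, and the rule cm}\label{rules}
\end{table}

Zach's calculus for \VC{} consists of the usual Boolean rules and the
rules of Table~\ref{rules} other than cm. His soundness proof shows
that R6 is valid in models satisfying S6, and that the remaining rules
are valid in models satisfying S1--5. Our calculus for \PSS{} has the
cautious monotonicity rule cm in place of R6. This rule is valid in
order models: if a minimal $(\phi\land\psi)$-world is not a minimal
$\phi$-world, some minimal $\phi$-world lies below it, and that world
falsifies~$\psi$.

The upper bounds adapt two familiar constructions. One recovers a
ranking from choices among pairs and triples
\citep{Arrow1959,Sen1971}. The other builds a partial order from
pairs of a world and an antecedent, as in \citet{Kraus1990}.

\begin{prop}\label{upper}
  Let $\Delta$ have length $n$.
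  \begin{enumerate}
  \item If $\Delta$ is not satisfiable in a ranked order model, it has
    a closed \VC-tableau with $O(n^3)$ antecedents.
  \item If $\Delta$ is not satisfiable in an order model, it has a
    closed \PSS-tableau with $2^{O(n)}$ antecedents.
  \end{enumerate}
\end{prop}

\begin{proof}
  Let $A$ consist of $\top$ and the antecedents of~$\Delta$. Let $\cI$
  be the family of nonempty subsets of~$A$, restricted in the case of
  \VC{} to those with at most three elements. For $s\in\cI$, let
  $\delta_s$ be the disjunction of the members of $s$ in a fixed
  order, so that $\delta_{\{\alpha\}}$ is~$\alpha$. Let $\Sigma$ be
  the set of subformulas of $\Delta$ and of the~$\delta_s$.

  If $t \subseteq s$, then $\delta_t$ and $\delta_s\land\delta_t$ are
  tautologically equivalent. So ea takes us from $\acc i{\delta_t}j$
  to $\acc i{(\delta_s\land\delta_t)}j$ and back, its first two
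  branches being closed by Boolean rules. Call this an
  \emph{exchange}. We permit the following steps:
  \begin{itemize}
  \item the Boolean rules, $\Box$, $\lnot\Box$ and R3;
  \item R4, and cut on $\theta$ or $\lnot\theta$ for
    $\theta\in\Sigma$, at indices on the branch;
  \item R1 and R2 with $\phi=\delta_s$ and $\psi=\delta_t$, for
    $s,t\in\cI$;
  \item exchanges, and R5 and R6 (or cm) with $\phi=\delta_s$ and
    $\psi=\delta_t$, for $t\subseteq s$ in~$\cI$.
  \end{itemize}
  Every antecedent is then some $\delta_s$, or some
  $\delta_s\land\delta_t$ with $t \subseteq s$. This gives the stated
  bounds. Suppose these steps yield no closed tableau. Only finitely
  many are available at each stage, up to the choice of new indices.
  Performing them in rounds and using K\"onig's lemma, we obtain an
  open branch~$\Gamma$, possibly infinite, on which every permitted
  step has been taken. We construct a model of~$\Delta$.

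  The \emph{type} of an index $i$ on $\Gamma$ is $\tp(i) =
  \{\theta\in\Sigma \mid i:\theta \text{ is on }\Gamma\}$. Let
  $\|\theta\|$ be the set of types containing~$\theta$. By cut and the
  Boolean rules, $\|\cdot\|$ respects the Boolean connectives
  on~$\Sigma$. Fix a type~$x$, choose $i$ with $\tp(i)=x$, and put
  \[
  F(s) = \{\tp(j) \mid \acc i{\delta_s}j \text{ is on } \Gamma\}.
  \]
  We write $F(\alpha\beta)$ for $F(\{\alpha,\beta\})$, and so on. By
  cut, $\Box$ and $\lnot\Box$, a formula $\nec\alpha\theta\in\Sigma$
  belongs to $x$ iff $F(\alpha)\subseteq\|\theta\|$. Rules R1--5 and
  exchanges give
  \begin{align}
    & F(s) \subseteq \|\delta_s\|, \label{f1}\\
    & F(s)\cap\|\delta_t\| \neq\emptyset \Rightarrow F(t)\neq\emptyset,
    \label{f2}\\
    & F(\top) = \{x\}, \label{f3}\\
    & F(s)\cap\|\delta_t\| \subseteq F(t) \quad\text{if } t\subseteq s.
    \label{f4}
  \end{align}
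  For \eqref{f3}, note that if $\tp(j)\neq\tp(i)$, then our cuts put
  $i:\phi$ and $j:\lnot\phi$ on $\Gamma$ for some~$\phi$, so R3
  excludes $\acc i\top j$. For $t\subseteq s$, an exchange followed by
  R6 or cm gives, respectively,
  \begin{align}
    & F(s)\cap\|\delta_t\|\neq\emptyset \Rightarrow F(t)\subseteq F(s),
    \label{f5}\\
    & F(s)\subseteq\|\delta_t\| \Rightarrow F(t)\subseteq F(s).
    \label{f6}
  \end{align}

  \emph{The case of \VC.} The worlds are the types. Call $\alpha\in A$
  \emph{live} if $F(\alpha)\neq\emptyset$. By \eqref{f1} and
  \eqref{f2}, $F(s)\neq\emptyset$ if $s$ has a live member. For live
  $\alpha$ and $\beta$, let $\alpha\preceq\beta$ iff $F(\alpha\beta)$
  meets $\|\alpha\|$. This relation is total by~\eqref{f1}. For
  transitivity, suppose $\alpha\preceq\beta\preceq\gamma$ and let
  $s=\{\alpha,\beta,\gamma\}$. If $F(s)$ meets $\|\gamma\|$, then by
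  \eqref{f5} it includes $F(\beta\gamma)$ and so meets $\|\beta\|$. In
  any case, then, it meets $\|\alpha\|\cup\|\beta\|$, and so includes
  $F(\alpha\beta)$. Thus it has a member in $\|\alpha\|$, which lies
  in $F(\alpha\gamma)$ by~\eqref{f4}.

  Suppose $y\in F(\alpha)\cap\|\beta\|$. Then $\beta$ is live
  by~\eqref{f2}. If $\alpha\preceq\beta$, then $y\in F(\alpha\beta)$
  by~\eqref{f5}, whence $\beta\preceq\alpha$ and, by \eqref{f4}, $y\in
  F(\beta)$. Otherwise $\beta\preceq\alpha$ by totality. Hence we can
  rank $U_x=\bigcup_{\alpha\in A}F(\alpha)$ unambiguously by giving
  the members of $F(\alpha)$ the rank of $\alpha$ under~$\preceq$.
  Moreover, $\min(\|\beta\|\cap U_x)=F(\beta)$ for every $\beta\in A$,
  both sides being empty if $\beta$ is not live. By \eqref{f3}, $x$ is
  the least point.

  \emph{The case of \PSS.} The worlds are the pairs $(y,s)$ of a type
  and a member of~$\cI$. We call $y$ the type of $(y,s)$, and call the
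  pair a $\beta$-point if $\beta\in y$. On $P_x=\{(y,s)\mid y\in
  F(s)\}$ put
  \[
  (y',s') < (y,s) \quad\text{iff}\quad s\subseteq s' \text{ and }
  y'\notin\|\delta_s\|.
  \]
  This is transitive, and irreflexive by~\eqref{f1}. Let $\beta\in A$.
  If $y\in F(\beta)$, then $(y,\{\beta\})$ is a minimal $\beta$-point
  of~$P_x$. Conversely, let $(y,s)$ be a minimal $\beta$-point and
  $s'=s\cup\{\beta\}$. Any $y'\in F(s')\setminus\|\delta_s\|$ would
  give a smaller $\beta$-point $(y',s')$. So $y\in F(s')$ by
  \eqref{f6}, and $y\in F(\beta)$ by~\eqref{f4}.

  A world $w$ of type $x$ is assigned the order $P_x\setminus\{w\}$
  with $w$ added as least point. If $\beta\notin x$, the minimal
  $\beta$-points are unchanged. If $\beta\in x$, the only one is~$w$,
  and $\{x\}=F(\top)=F(\top\beta)=F(\beta)$ by \eqref{f3}, \eqref{f4}
  and~\eqref{f6}.

  In both cases, as seen from a world of type $x$, the minimal worlds
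  whose types contain $\beta$ have exactly the types in~$F(\beta)$.
  Make a variable true at a world iff it belongs to its type. By
  induction the same holds for every formula in~$\Sigma$, so $\Delta$
  is true at the worlds of type $\tp(1)$.
\end{proof}

Together with Zach's soundness theorem, part~(1) also confirms that
\VC{} is the logic of the ranked order models.

\section{Locally Ordered Models}

A single rule mentions only a bounded number of relations. It cannot
distinguish a $\cK$-model from a Priest model in which any few of the
relations come from an order in~$\cK$, even if no order accounts for
all of them. Local consistency plays a similar part in the
characterization of resolution width by \citet{Atserias2008}.

Let $W$ be a finite nonempty set of worlds and $o$ a further world,
each with a valuation. Let $|\phi|$ be the set of worlds in $W$ at
which $\phi$ is true when all conditionals are read materially. Given
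a set $\cA$ of formulas and a function $\sel\colon\cA\to\wp(W)$, we
define a Priest model $M^*$ on $W\cup\{o\}$ by recursion on~$\phi$:
\[
R_\phi[x] =
\begin{cases}
  \{x\} & \text{if $\phi$ is true at $x$,}\\
  \sel(\phi) & \text{if $x=o$, $\phi$ is false at $o$, and $\phi\in\cA$,}\\
  \emptyset & \text{otherwise.}
\end{cases}
\]
In this model $\Prop\phi\cap W=|\phi|$ for every $\phi$. In
particular, the truth values on $W$ are settled before $\sel$ and the
valuation at $o$ are chosen.

\begin{defn}
  The function $\sel$ is \emph{$\ell$-locally in $\cK$} if for every
  $X\subseteq\cA$ with at most $\ell$ members there is an order on
  $W$, belonging to~$\cK$, in which $\sel(\phi)=\min|\phi|$ for all
  $\phi\in X$.
\end{defn}

\begin{prop}\label{local}
  Let $\cK$ be admissible, and take a calculus which is sound for
  $\cK$ and whose rules have at most $\ell$ antecedents each. Let
  $\cA$ be the set of antecedents of a tableau for~$\Delta$. If
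  $\sel\colon\cA\to\wp(W)$ is $\ell$-locally in $\cK$ and $\Delta$ is
  true at $o$ in~$M^*$, the tableau is not closed.
\end{prop}

\begin{proof}
  The initial branch is satisfied in $M^*$, and a closed branch is
  not. So it is enough to show that each step applied to a branch
  satisfied in $M^*$ produces another such branch.

  Consider a step, and write $\psi'$ for the result of applying its
  substitution to a formula $\psi$ of the rule. Let $X$ be the set of
  all $\alpha'$ with $\alpha$ an antecedent of the rule. Then
  $X\subseteq\cA$, and $X$ has at most $\ell$ members. Take an order
  on $W$ for $X$ as in the definition. We define a $\cK$-model $M$ on
  $W\cup\{o\}$. The world $o$ is assigned this order with $o$ added as
  least point. Every other world is assigned the order consisting of
  itself alone. A variable $p$ is true in $M$ exactly where $p'$ is
  true in~$M^*$.

  Let $\alpha$ be an antecedent of the rule, and suppose that $\alpha$
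  has the same truth set in $M$ as $\alpha'$ has in~$M^*$. Since
  $\sel(\alpha')=\min|\alpha'|$, the relation $R_\alpha$ of $M$ is
  then the relation $R_{\alpha'}$ of~$M^*$. It follows by induction
  that every subformula $\psi$ occurring in the rule has the same
  truth set in $M$ as $\psi'$ has in~$M^*$, and that the relations
  agree for every antecedent of the rule.

  An assignment satisfying the branch in $M^*$ therefore induces one
  satisfying the premises of the rule in~$M$. The rule is valid
  in~$M$, so suitable values for its new indices satisfy one of its
  conclusions. Giving these values to the corresponding new indices of
  the tableau satisfies one of the extended branches in~$M^*$.
\end{proof}

The formulas substituted into the rule may be of any size and may
contain any number of conditionals. From now on, $\ell\geq1$ bounds
the number of antecedents in each rule of the calculus under
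discussion. Constants hidden by $\Omega$ may depend on~$\ell$.

\section{The Lower Bound for \PSS}

Our first examples are variants of the graph ordering principle
\citep{Segerlind2004}, which denies that every vertex of a finite
ordered graph has a smaller neighbor. The large components used below
form a haven in the sense of \citet{Seymour1993}.

There are a constant $0<\eta\leq1$ and arbitrarily large $3$-regular
graphs in which every set of $m$ vertices, for $m$ at most half the
total, is left by at least $\eta m$ edges \citep{Bollobas1988}. Let
$H$ be such a graph, with $N$ vertices, and let $h=\lfloor\eta
N/13\rfloor$. Note that $H$ is connected. Call a set of vertices
\emph{large} if it is connected and has more than $N/2$ members.

If $Z$ has at most $h$ vertices, then $H-Z$ has a large
component~$L(Z)$. For otherwise some union of components has between
$N/4$ and $N/2$ vertices, and at least $\eta N/4>3h$ edges lead from
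it into~$Z$, which is impossible. Since any two large sets meet, every
large set disjoint from $Z$ is included in~$L(Z)$.

For each vertex $v$ take variables $a_v$, $p_v^0$ and $p_v^1$. Let
$B(v)$ consist of $v$ and its neighbors. For $\tau\colon
B(v)\to\{0,1\}$, let $a_\tau$ be the conjunction of literals saying
that each $a_u$, $u\in B(v)$, has truth value $\tau(u)$, and let
$\alpha_\tau$ be $\bigvee_{u\in B(v)}p_u^{\tau(u)}$. The set
$\Delta_H$ consists of the formulas
\[
a_\tau \lif \bigl(\nec{\alpha_\tau}\lnot p_v^{\tau(v)} \land
\lnot\nec{p_v^{\tau(v)}}\bot\bigr)
\]
for all $v$ and $\tau$. It has length $\Theta(N)$.

\begin{thm}\label{linear}
  The set $\Delta_H$ is not satisfiable in any Segerberg model
  satisfying S1, S2 and S5. In any calculus sound for the class of all
  orders, every closed tableau for $\Delta_H$ has $2^{\Omega(N)}$
  antecedents.
\end{thm}

\begin{proof}
  Suppose $\Delta_H$ is true at $x$, and let $\sigma(v)$ be the truth
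  value of $a_v$ at~$x$. Apply Proposition~\ref{closest} to the
  formulas $p_v^{\sigma(v)}$. The resulting world satisfies some
  $p_v^{\sigma(v)}$, and so lies in $R_{\alpha_\tau}[x]$, where $\tau$
  is the restriction of $\sigma$ to~$B(v)$. This contradicts
  $\nec{\alpha_\tau}\lnot p_v^{\tau(v)}$.

  Now let $m=\lfloor h/\ell\rfloor\geq1$, and consider a tableau for
  $\Delta_H$ whose set $\cA$ of antecedents has fewer than $2^m$
  members. Let $W$ be the set of triples $(v,b,D)$ where
  $b\in\{0,1\}$, $D$ is large, and $v$ is outside $D$ but has a
  neighbor in~$D$. The only variable true at $(v,b,D)$ is~$p_v^b$.
  Every pair $(v,b)$ occurs, e.g., with $D=L(\{v\})$. Membership in
  $|\phi|$ does not depend on~$D$. Let $P(\phi)$ be the set of pairs
  $(v,b)$ occurring in~$|\phi|$.

  A set of at least $m$ pairs is included in the graph of a random
  function from vertices to $\{0,1\}$ with probability at most
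  $2^{-m}$. So there is a function $\sigma$ whose graph includes no
  $P(\phi)$, $\phi\in\cA$, with $m$ or more members. At $o$, give
  $a_v$ the value $\sigma(v)$ and make the other variables false. Let
  $W_0$ be the set of worlds $(v,b,D)$ with $b\neq\sigma(v)$. If
  $|\phi|$ meets~$W_0$, put $\sel(\phi)=|\phi|\cap W_0$. Otherwise the
  set $Z(\phi)$ of vertices occurring in $P(\phi)$ has fewer than $m$
  members, and we put
  \[
  \sel(\phi)=\{(v,b,D)\in|\phi| \mid D\cap Z(\phi)=\emptyset\}.
  \]

  To see that $\Delta_H$ is true at $o$, we need only consider the
  case where $\tau$ is the restriction of $\sigma$ to~$B(v)$. Both
  antecedents are false at~$o$. We have $Z(\alpha_\tau)=B(v)$, and $D$
  meets $B(v)$ for every world $(v,b,D)$. So no world in
  $\sel(\alpha_\tau)$ satisfies $p_v^{\tau(v)}$. On the other hand
  $v\notin D$, so $\sel(p_v^{\tau(v)})=|p_v^{\tau(v)}|\neq\emptyset$.

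  It remains to show that $\sel$ is $\ell$-locally in the class of all
  orders. Given $X$, let $Z$ be the union of the sets $Z(\phi)$ for
  those $\phi\in X$ with $|\phi|\cap W_0=\emptyset$. It has at most
  $h$ members. Make $W_0$ an antichain below all other worlds, and
  order the others by
  \[
  (u,\sigma(u),E)<(v,\sigma(v),D) \quad\text{iff}\quad
  u\in D\cap Z \text{ and } E\cap Z\subseteq D.
  \]
  This relation is transitive, and it is irreflexive because $v\notin
  D$.

  We claim that for every $u\in D\cap Z$, some world $(u,\sigma(u),E)$
  lies below $(v,\sigma(v),D)$. Let $Y=Z\setminus D$ and
  $E=L(Y\cup\{u\})$. Then $E\cap Z\subseteq D$. The connected set
  $L(Y)$ includes both $D$ and~$E$, and $u\in D\setminus E$. So some
  vertex of $L(Y)\setminus E$ has a neighbor in~$E$. Since $E$ is a
  component of $H-(Y\cup\{u\})$, that vertex is~$u$. Thus
  $(u,\sigma(u),E)\in W$, and the claim follows.

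  Hence, if $\phi\in X$ and $|\phi|$ misses $W_0$, a world
  $(v,b,D)\in|\phi|$ is minimal in $|\phi|$ iff $D\cap
  Z(\phi)=\emptyset$. If $|\phi|$ meets $W_0$, then
  $\min|\phi|=|\phi|\cap W_0$. By Proposition~\ref{local}, the tableau
  is not closed.
\end{proof}

So the bound in Proposition~\ref{upper}(2) is optimal up to the
constant in the exponent. The theorem also applies to Zach's calculus
without R6, and to any calculus whose rules are valid in the
uncentered models of \citet{Burgess1981}, since such rules are valid
in order models.

\section{The Lower Bound for Admissible Classes}\label{sec-all}

The orders just constructed need not belong to a given admissible
class. To make do with simpler orders we use a stronger combinatorial
tool.

Fix $N\geq4$ and let $r=\lfloor\sqrt N\rfloor$. In this section an
\emph{edge} is a two-element subset of $\{1,\dots,N\}$, a \emph{graph}
is a set of edges, and a \emph{clique} is a complete graph on $r+1$
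vertices. Let $C$ be the set of all colorings
$f\colon\{1,\dots,N\}\to\{1,\dots,r\}$. For a graph $E$, let $\Col(E)$
be the set of colorings which give different colors to the ends of
each edge in~$E$. We write $\Col(e)$ for $\Col(\{e\})$.

\begin{thm}[\citealt{Alon1987}]\label{AB}
  A monotone Boolean circuit with one input for each edge, which
  accepts all graphs containing a clique and rejects all $r$-colorable
  graphs, has size $2^{\Omega(N^{1/4})}$.
\end{thm}

We use this to find a family of sets of colorings which behaves
locally as if a clique could be colored. Such approximate filters are
familiar from the fusion method \citep{Razborov1989,Karchmer1993}. The
intersection of no sets of colorings is understood to be~$C$.

\begin{prop}\label{filter}
  For every $\ell$ there is a $\gamma>0$ such that the following holds
  for large~$N$. Let $\cE$ be a family of graphs, and let
  $\cS\subseteq\wp(C)$ contain $\emptyset$ and all $\Col(E)$,
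  $E\in\cE$. If $\cE$ and $\cS$ have at most $2^{\gamma N^{1/4}}$
  members each, there are a graph $G$ containing a clique and a family
  $\cF\subseteq\cS$ such that:
  \begin{enumerate}
  \item[(F1)] $\Col(E)\in\cF$ whenever $E\in\cE$ and $E\subseteq G$;
  \item[(F2)] if $S\in\cS$ includes an intersection of at most $2\ell$
    members of~$\cF$, then $S\in\cF$;
  \item[(F3)] $\emptyset\notin\cF$.
  \end{enumerate}
\end{prop}

\begin{proof}
  Let $m$ bound the sizes of $\cE$ and $\cS$. For any graph~$G$, let
  $\cF(G)$ be the least subfamily of $\cS$ satisfying F1 and F2. It is
  obtained from the sets required by F1 in at most $m$ rounds of
  closure under~F2. Whether $S$ is present at the start is a
  disjunction, over the $E\in\cE$ with $\Col(E)=S$, of the
  conjunctions of inputs expressing $E\subseteq G$. Whether it is
  present after a round is a disjunction of at most $(m+1)^{2\ell}$
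  conjunctions, each of at most $2\ell$ values from the round before.
  So a monotone circuit of size $(m+N)^{O(\ell)}$ decides whether
  $\emptyset\in\cF(G)$.

  If $f\in\Col(G)$, then by induction every member of $\cF(G)$
  contains~$f$. Hence the circuit rejects all $r$-colorable graphs. By
  Theorem~\ref{AB}, if $\gamma$ is small enough it also rejects some
  $G$ containing a clique. Take $\cF=\cF(G)$.
\end{proof}

We describe graphs by variables $g_e$, one for each edge. Using
further variables $p_{hv}$ for $1\leq h\leq r+1$ and $1\leq v\leq N$,
let $\kappa$ be the conjunction of all formulas
\[
\bigvee_v p_{hv},\qquad \lnot(p_{hv}\land p_{h'v}),\qquad
(p_{hv}\land p_{h'v'})\lif g_{\{v,v'\}}
\]
with $h\neq h'$ and $v\neq v'$. A valuation of the $g_e$ extends to
one satisfying $\kappa$ iff the graph it describes contains a clique.
We describe a coloring $f$ by variables $c_{vh}$, $1\leq h\leq r$,
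making $c_{vh}$ true iff $f(v)=h$. For $e=\{v,v'\}$ let $\chi_e$ be
\[
\bigvee_h c_{vh}\land\bigvee_h c_{v'h}\land
\bigwedge_h\lnot(c_{vh}\land c_{v'h}).
\]
A valuation describing $f$ satisfies $\chi_e$ iff $f\in\Col(e)$. If
$G$ contains a clique, then by the pigeonhole principle \emph{every}
valuation falsifies $\chi_e$ for some $e\in G$.

There are two cases, according to whether $\cK$ contains all the
orders $t\cdot\two$.

\begin{prop}\label{few}
  Suppose $\cK$ is admissible and contains $\two+\one$, but omits
  $t\cdot\two$ for some~$t$. Then there are $\cK$-unsatisfiable sets
  $\Delta_N$, of length polynomial in~$N$, whose closed tableaux in
  any calculus sound for $\cK$ have $2^{\Omega(N^{1/4})}$ antecedents.
\end{prop}

\begin{proof}
  Let $\cE$ be the family of graphs with at most $t$ edges. Take new
  variables $a$ and~$b$, and for $E\in\cE$ let $\alpha_E$ be
  $a\lor(b\land\lnot\bigwedge_{e\in E}\chi_e)$, the empty conjunction
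  being~$\top$. Let $\Delta_N$ consist of
  \[
  \kappa,\qquad \nec{a\lor b}\lnot a,\qquad
  \Bigl(\bigwedge_{e\in E}g_e\Bigr)\lif\lnot\nec{\alpha_E}\lnot a
  \quad(E\in\cE).
  \]

  Suppose $\Delta_N$ is true at $x$ in a $\cK$-model, and let $G$ be
  the graph described at~$x$. We work in $(U_x,<_x)$. The minimal
  $(a\lor b)$-worlds satisfy $b\land\lnot a$, and every $a$-world lies
  above one of them. Choose a set $B$ of them, minimal under
  inclusion, such that every $a$-world lies above a member of~$B$. For
  each $y\in B$ there is then an $a$-world $z_y$ above $y$ and above
  no other member of~$B$. So the $z_y$ are distinct and pairwise
  incomparable. The members of $B$ are minimal $(a\lor b)$-worlds, so
  they are pairwise incomparable and have no $z_y$ below them. The
  chains $y<z_y$ thus form a disjoint union, and $B$ has fewer than
  $t$ members. For each $y\in B$ choose an edge $e\in G$ such that
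  $\chi_e$ is false at~$y$, and let $E$ be the set of these edges. All
  members of $B$ satisfy~$\alpha_E$, so no $a$-world is a minimal
  $\alpha_E$-world. This contradicts $\lnot\nec{\alpha_E}\lnot a$.

  Now consider a tableau for $\Delta_N$ with set of antecedents~$\cA$.
  Let $W=C\cup\{*\}$. At $f\in C$, the variable $b$ is true, the
  $c_{vh}$ describe~$f$, and all others are false. At $*$ only $a$ is
  true. Let $\cS$ consist of $\emptyset$, the sets $\Col(E)$ for
  $E\in\cE$, and the sets $C\setminus|\phi|$ for $\phi\in\cA$. Suppose
  $N$ is large and $\cA$ has at most $2^{\gamma N^{1/4}/2}$ members.
  Then Proposition~\ref{filter} provides $G$ and~$\cF$. At~$o$, let
  the $g_e$ describe $G$, make $\kappa$ true, and make $a$ and $b$
  false. Put
  \[
  \sel(\phi)=
  \begin{cases}
    |\phi| & \text{if } C\setminus|\phi|\in\cF,\\
    |\phi|\setminus\{*\} & \text{otherwise.}
  \end{cases}
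  \]
  The antecedents of $\Delta_N$ are false at $o$. Since
  $C\setminus|a\lor b|=\emptyset$, F3 gives $*\notin\sel(a\lor b)$.
  Since $C\setminus|\alpha_E|=\Col(E)$, F1 gives $*\in\sel(\alpha_E)$
  for all $E\in\cE$ with $E\subseteq G$. So $\Delta_N$ is true at~$o$.

  Given $X\subseteq\cA$ with at most $\ell$ members, let $T$ be the
  intersection of those sets $C\setminus|\phi|$, $\phi\in X$, which
  belong to~$\cF$. By F2, for $\phi\in X$,
  \[
  T\cap|\phi|=\emptyset \quad\text{iff}\quad C\setminus|\phi|\in\cF.
  \]
  Order $W$ by putting $f<*$ for $f\in T$, with no other
  comparabilities. This order arises from $\two+\one$ by duplicating
  and deleting points, so it belongs to~$\cK$. By the displayed
  equivalence, $\min|\phi|=\sel(\phi)$ for $\phi\in X$. By
  Proposition~\ref{local}, the tableau is not closed.
\end{proof}

\begin{prop}\label{many}
  Suppose $\cK$ is admissible and contains $t\cdot\two$ for every~$t$.
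  Then the conclusion of Proposition~\ref{few} holds as well.
\end{prop}

\begin{proof}
  Take a new variable $q_e$ for each edge. For edges $d$ and $e$, not
  necessarily distinct, let $\alpha_{de}$ be
  $q_e\lor(q_d\land\lnot\chi_e)$. Let $\Delta_N$ consist of all
  formulas
  \[
  \kappa,\qquad g_e\lif\lnot\nec{q_e}\bot,\qquad
  (g_d\land g_e)\lif\nec{\alpha_{de}}\chi_e.
  \]
  Suppose $\Delta_N$ is true at $x$ in a $\cK$-model, and let $G$ be
  the graph described at~$x$. Apply Proposition~\ref{closest} to the
  $q_e$ with $e\in G$. The resulting world satisfies $q_d$ for some
  $d\in G$ and falsifies $\chi_e$ for some $e\in G$. It therefore lies
  in $R_{\alpha_{de}}[x]$, contradicting $\nec{\alpha_{de}}\chi_e$.

  Consider a tableau for $\Delta_N$ with set of antecedents~$\cA$. Let
  $W$ be the set of triples $(d,f,f')$ of an edge and two colorings.
  At $(d,f,f')$, the variable $q_d$ is true, the $c_{vh}$
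  describe~$f$, and all others are false. The third coordinate does
  not affect truth values. Put
  \[
  |\phi|_e=\{f \mid (e,f,f')\in|\phi| \text{ for some } f'\},\qquad
  E(\phi)=\{e \mid |\phi|_e\neq\emptyset\}.
  \]
  Let $\cE$ consist of the graphs $E(\phi)$, and let $\cS$ consist of
  $\emptyset$ and the sets $\Col(E(\phi))$ and $C\setminus|\phi|_e$,
  for all $\phi\in\cA$ and all edges~$e$. If $N$ is large and $\cA$
  has at most $2^{\gamma N^{1/4}/2}$ members,
  Proposition~\ref{filter} again provides $G$ and~$\cF$. At~$o$, let
  the $g_e$ describe~$G$, make $\kappa$ true, and make all $q_e$
  false.

  Let $W_0$ be the set of worlds whose first coordinate is not in~$G$.
  If $E(\phi)\not\subseteq G$, put $\sel(\phi)=|\phi|\cap W_0$.
  Otherwise, let $\sel(\phi)$ consist of those $(d,f,f')\in|\phi|$
  such that
  \[
  C\setminus|\phi|_e\in\cF \quad\text{for every } e\in E(\phi)
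  \text{ with } f\notin\Col(e).
  \]
  The antecedents of $\Delta_N$ are false at $o$. Let $d,e\in G$. Then
  $\sel(q_e)$ contains every $(e,f,f')$ with $f\in\Col(e)$, and so is
  nonempty. Also $E(\alpha_{de})\subseteq G$ and $|\alpha_{de}|_e=C$,
  so by F3 every world in $\sel(\alpha_{de})$ satisfies~$\chi_e$. Thus
  $\Delta_N$ is true at~$o$.

  Given $X\subseteq\cA$ with at most $\ell$ members, let $X_1$ be the
  set of $\phi\in X$ with $E(\phi)\subseteq G$, and let
  $E=\bigcup_{\phi\in X_1}E(\phi)$. For $e\in E$, let $T_e$ be the
  intersection of all $\Col(E(\phi))$, $\phi\in X_1$, and of those
  $C\setminus|\phi|_e$, $\phi\in X_1$, which belong to~$\cF$. Then
  $T_e\subseteq\Col(E)$. By F1, $T_e$ is an intersection of at most
  $2\ell$ members of~$\cF$. So by F2, for $\phi\in X_1$,
  \begin{equation}\label{trace}
    T_e\cap|\phi|_e=\emptyset \quad\text{iff}\quad
    C\setminus|\phi|_e\in\cF.
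  \end{equation}
  For each coloring $f\notin\Col(E)$ define
  \begin{align*}
    A_f &= \{(d,f,f') \mid d\in G,\ f'\in C\},\\
    B_f &= \{(e,f',f) \mid e\in E,\ f\notin\Col(e),\ f'\in T_e\}.
  \end{align*}
  These sets miss $W_0$ and are pairwise disjoint. Indeed, the second
  coordinate separates the $A_f$ from one another, the third separates
  the~$B_f$, and the second coordinate lies in $\Col(E)$ for members
  of a $B_f$ but not for members of an~$A_f$.

  Put every member of $B_f$ below every member of~$A_f$, and every
  member of $W_0$ below every world outside~$W_0$, with no other
  comparabilities. The order on $W\setminus W_0$ arises from some
  $t\cdot\two$ by duplicating and deleting points. If $W_0$ is
  nonempty, it is obtained by adding a least point and duplicating it.
  So the order belongs to~$\cK$.

  If $\phi\in X\setminus X_1$, then $\min|\phi|=|\phi|\cap
  W_0=\sel(\phi)$. If $\phi\in X_1$, a world $(d,f,f')\in|\phi|$ fails
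  to be minimal iff there is an $e\in E$ with $f\notin\Col(e)$ and
  $T_e\cap|\phi|_e\neq\emptyset$. Any such $e$ belongs to $E(\phi)$.
  By \eqref{trace}, this happens iff the world is not in $\sel(\phi)$.
  By Proposition~\ref{local}, the tableau is not closed.
\end{proof}

\begin{thm}\label{main}
  Let $\cK$ be an admissible class of orders.
  \begin{enumerate}
  \item If $\cK$ is the class of ranked orders, then Zach's calculus
    is sound for~$\cK$, and every $\cK$-unsatisfiable set of length
    $n$ has a closed tableau in it with $O(n^3)$ antecedents.
  \item Otherwise there are $\varepsilon>0$ and a sequence of
    $\cK$-unsatisfiable sets without nested conditionals, whose
    lengths $n$ tend to infinity, with the following property. In any
    calculus sound for~$\cK$, all but finitely many of these sets have
    no closed tableau with fewer than $2^{n^\varepsilon}$ antecedents.
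  \end{enumerate}
\end{thm}

\begin{proof}
  Part (1) is Proposition~\ref{upper}(1), with Zach's soundness
  theorem. In (2), $\cK$ properly includes the ranked orders and so
  contains $\two+\one$. One of Propositions \ref{few} and~\ref{many}
  applies. The length of $\Delta_N$ lies between $N$ and $N^d$ for a
  constant $d$ depending only on~$\cK$, and we may take
  $\varepsilon=1/(5d)$.
\end{proof}

\begin{cor}
  For an admissible class $\cK$, the following are equivalent.
  \begin{enumerate}
  \item Every order in $\cK$ is ranked.
  \item There are a calculus sound for $\cK$ and a finite set $\Pi$ of
    formulas such that every finite $\cK$-unsatisfiable $\Delta$ has a
    closed tableau whose antecedents all result from substituting
    subformulas of $\Delta$ for the variables in members of~$\Pi$.
  \item In some calculus sound for $\cK$, every $\cK$-unsatisfiable
    set of length $n$ has a closed tableau whose number of antecedents
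    is bounded by a fixed polynomial in~$n$.
  \end{enumerate}
\end{cor}

\begin{proof}
  The antecedents $\delta_s$ and $\delta_s\land\delta_t$ used for
  \VC{} in Proposition~\ref{upper} are instances of finitely many
  patterns, so (1) implies~(2). Counting substitutions shows that (2)
  implies~(3). By Theorem~\ref{main}(2), (3) implies~(1).
\end{proof}

\section{Conclusion}

Zach's method of reading rules off conditions on the accessibility
relations does extend beyond \VC: changing one rule gives a complete
calculus for partial orders. But among the admissible classes, only
Lewis's allows a polynomial bound on the antecedents. A ranking can be
assembled from comparisons of three antecedents at a time. Once
$\two+\one$ is allowed, no finite choice of sound rules in Priest's
language gives such a bound. The proof of Proposition~\ref{local} is
unaffected if branches may also contain negated accessibility
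statements or identities between indices, since the two models
compared there have the same worlds and agree on the relevant
relations. This helps to explain why labelled calculi for partial
orders have used symbols for the order itself or for neighborhoods.

We have not determined the optimal exponent for intermediate classes
such as the interval orders. Nor have we treated classes which are not
closed under duplication. These include the linear orders of
Stalnaker's semantics and, more generally, the orders whose antichains
have bounded size. Which classes of this kind admit a polynomial bound
is a question we leave open.

\end{document}
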